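# Contamination Estimation from Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contamination model of Malloy, Alfeld and Barford, the entries of a discrete dataset outside an unknown set of positions are i.i.d. from a model distribution, and the others are arbitrary. Their lower bound on the contaminated fraction depends only on the histogram. We ask how much contamination can be certified when the order of the data is also used. For stationary ergodic data the answer is a quantity we call the separation rate. A confidence bound computed by convex programming converges to it, and no valid bound does better. We find the largest possible separation rate at each entropy rate, using a distributional strengthening of the Sauer–Shelah–Pajor lemma, and we characterize the processes that are entirely contaminated. For a Markov chain with the correct marginal and separation time $\tau$, the fraction that can be clean is at least $1/\tau$ and at most $O(\tau^{-1/2})$, or $O(\tau^{-2/3})$ if the chain is reversible. All three exponents are sharp.

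## I. Introduction

Measurements of networks and computer systems usually arrive as sequences. Contamination can disturb the order of such data without disturbing the frequency of any category. For example, a device that sometimes repeats its last record in place of a new measurement produces the correct histogram, even if most of its records are copies.

Malloy, Alfeld and Barford [1] model a dataset $X_1,\dots,X_p$ as i.i.d. from a distribution $Q$ outside an unknown set $\mathcal C$ of positions. They assume nothing about the entries in $\mathcal C$. They bound $|\mathcal C|/p$ from below by convex optimization, and show that the bound converges to the separation distance between the histogram and $Q$. For the repeating device this limit is zero. Their model, however, constrains more than the histogram, because the clean entries must be jointly independent.

This paper studies the following question. In the same model, and given the whole sequence, what is the largest level of contamination that can be certified?

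We answer it for all stationary ergodic data. The limit is one minus the largest density of a random set of positions on which the data, given that set, are exactly i.i.d. from $Q$. It is attained by solving $O(\log p)$ convex programs with at most $p$ variables each.

We then determine how this limit depends on the randomness of the data. Exact independence is a strong requirement, and one might expect most dependent processes to be entirely contaminated. We show that every binary process of positive entropy is exactly an i.i.d. sample on a positive density of positions, and we give the best possible density for every alphabet. For Markov data, strong stationary times supply one set of clean positions. We show that other sets can be denser by a power of the mixing time, and we find the largest possible power.

## II. Quantifying Contamination in a Sequence

### A. Notation

The data take values in a set $\mathcal X$ of $n\ge2$ categories. The model $Q$ is a distribution on $\mathcal X$ with $q=\min_aQ(a)>0$. We write $[k]=\{1,\dots,k\}$ and $X_A=(X_t)_{t\in A}$, and $Q^A$ is the product distribution on $\mathcal X^A$.

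Logarithms are natural. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $D$, and $H_b$ is the binary entropy function. The separation distance [2] is
$$\kappa(P\|Q)=\max_a\Big(1-\frac{P(a)}{Q(a)}\Big).$$
Stationary processes are indexed by $\mathbb Z$, and $h$ denotes the entropy rate.

### B. Quantifying Contamination

Throughout, $\mathcal C$ is a fixed unknown set. The entries in $\mathcal C$ may depend in any way on all the clean entries, earlier or later.

**Definition 1** (Valid). A statistic $\tilde\alpha$ is *valid at level $\epsilon$* if
$$\mathbb P\big(\tilde\alpha(X)>|\mathcal C|/p\big)\le\epsilon$$
for every $\mathcal C\subseteq[p]$ and every law of $X\in\mathcal X^p$ under which $X_{[p]\setminus\mathcal C}$ is i.i.d. from $Q$.

A valid bound must allow for every way in which the law of the data could have arisen in the model.

**Definition 2** (Explanation). An *explanation* of a random sequence $X\in\mathcal X^k$ is a random set $S\subseteq[k]$, jointly distributed with $X$, such that
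$$\mathbb P(S=A,\ X_A=y)=\mathbb P(S=A)\,Q^A(y)\qquad\text{for all }A\subseteq[k],\ y\in\mathcal X^A. \tag{1}$$

An explanation writes the law of $X$ as a mixture of laws from the model, with $\mathcal C$ the complement of $S$. By conditioning on $S$, every valid bound and every explanation of $X\in\mathcal X^p$ satisfy
$$\mathbb P\big(\tilde\alpha(X)>1-|S|/p\big)\le\epsilon. \tag{2}$$

### C. Separation Rate

Let $X$ be stationary. Let $R_k$ be the maximum of $\mathbb E|S|$ over explanations of $X_{[k]}$, and put $\kappa_k=1-R_k/k$. This maximization is a linear program. If $X_1$ has law $P$, then $\kappa_1=\kappa(P\|Q)$.

If $S$ explains $X_{[k]}$ and $J\subseteq[k]$, then $S\cap J$ explains $X_J$. Hence $R_{k+l}\le R_k+R_l$, and we may define
$$\rho=\lim_{k\to\infty}\frac{R_k}{k}=\inf_k\frac{R_k}{k},\qquad \bar\kappa=1-\rho=\sup_k\kappa_k .$$
We call $\rho$ the *clean density* and $\bar\kappa$ the *separation rate* of the process.

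**Proposition 1.**

(a) If the data are i.i.d. from $P$, then $\bar\kappa=\kappa(P\|Q)$.

(b) Suppose that, independently at each step, the entry is a fresh draw from $Q$ with probability $\theta>0$ and otherwise repeats the previous entry. Then $\kappa_1=0$ and $\bar\kappa=1-\theta$.

*Proof.* (a) Explaining the entries independently gives $R_k\ge kR_1$.

(b) The marginal is $Q$, so $\kappa_1=0$. The times of the fresh draws form an explanation, so $\rho\ge\theta$. Conversely, let $c=1-\sum_aQ(a)^2$. In any explanation, two consecutive clean entries differ with probability $c$, and the sequence must then change value between them. The expected number of changes in $X_{[k]}$ is $(k-1)\theta c$. Therefore $R_k-1\le(k-1)\theta$. ∎

### D. Convex Relaxations

We now relax (1) to allow for sampling error. Assume $p\ge2n$ and put $K=\lfloor\log p/\log(2n)\rfloor$. For a block length $k\le K$, let $m=\lfloor(p-k+1)/k\rfloor$. Let $\widehat\mu_k$ be the empirical distribution of the $km$ windows $(X_t,\dots,X_{t+k-1})$, $1\le t\le km$.

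The optimization variable is a distribution $\pi$ on pairs $(A,x)$, with $A\subseteq[k]$ and $x\in\mathcal X^k$. Write $\pi(A)$ for the probability of the set $A$, and $\bar\pi(A,y)$ for the probability that the set is $A$ and $x_A=y$. Define
$$\Delta(\pi)=\sum_{A,y}\bar\pi(A,y)\log\frac{\bar\pi(A,y)}{\pi(A)Q^A(y)},\qquad \gamma_k=\frac1m\log\frac{p^3}{\epsilon}+\frac{(n+1)^k}{m}\log(m+1).$$
The function $\Delta$ is convex, since it is the divergence between two linear functions of $\pi$. Let $a_k$ be the value of the convex program
$$\begin{aligned}&\text{minimize}&&\sum_A\pi(A)\,(1-|A|/k)\\&\text{subject to}&&\sum_A\pi(A,x)=\widehat\mu_k(x)\ \text{ for all }x,\qquad\Delta(\pi)\le\gamma_k.\end{aligned} \tag{3}$$
It has $(2n)^k\le p$ variables. For $k=1$ it is the optimization of [1], with a slightly different threshold. Our bound is
$$\widehat\alpha=\max_{k\le K}\ \frac{km}{p}\,a_k .$$

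**Theorem 1** (Limit of Certification).

(a) The bound $\widehat\alpha$ is valid at level $\epsilon$, and in fact at level $\epsilon/p$.

(b) For stationary ergodic data, $\widehat\alpha\to\bar\kappa$ in probability as $p\to\infty$.

(c) For such data, every sequence of bounds $\tilde\alpha_p$ valid at level $\epsilon$ satisfies
$$\limsup_{p\to\infty}\mathbb P(\tilde\alpha_p>\bar\kappa+\eta)\le\epsilon\qquad\text{for all }\eta>0 .$$

*Proof.* See Appendix A. ∎

By Proposition 1, the histogram gives the optimal limit for i.i.d. data. For dependent data it can miss a contaminated fraction arbitrarily close to one.

### E. Entropy Bounds

Every explanation satisfies $H(X)\ge H(X_S\mid S)=H(Q)\,\mathbb E|S|$, so
$$\rho\le h/H(Q). \tag{4}$$
The next theorem shows that, conversely, high entropy forces a large explanation to exist. Let
$$\phi(r)=H_b(r)+(1-r)\log(n-1).$$
This function increases from $\log(n-1)$ to $\log n$ on $[0,1/n]$. Let $r(h)$ be its inverse on that interval, with $r(h)=0$ for $h\le\log(n-1)$.

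**Theorem 2** (Entropy Bound).

(a) Every random sequence $X\in\mathcal X^p$ has an explanation $S$ with
$$H(X)\le H(S)+(p-\mathbb E|S|)\log(n-1). \tag{5}$$

(b) Every stationary process satisfies $\bar\kappa\le1-r(h)$.

(c) For every $h_0<\log n$, the supremum of $\bar\kappa$ over stationary ergodic processes with entropy rate at least $h_0$ equals $1-r(h_0)$.

*Proof.* See Appendix B. ∎

The extremal value does not depend on $Q$. For binary data, (5) reads $H(S)\ge H(X)$: the positions of the clean entries can carry all the entropy of the data. By (c), binary processes with entropy rate arbitrarily close to $\log 2$ can be certified more than half contaminated, even when $Q$ is a fair coin.

By (4) and Theorem 2, a binary process has $\bar\kappa=1$ exactly when $h=0$. For larger alphabets, entropy does not decide this question. Let $\mathcal T=\bigcap_d\sigma(X_d,X_{d+1},\dots)$ be the tail $\sigma$-field.

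**Theorem 3** (Total Contamination). A stationary process has $\bar\kappa=1$ if and only if
$$\min_a\mathbb P(X_0=a\mid\mathcal T)=0\quad\text{almost surely}.$$

*Proof.* See Appendix C. ∎

In words, the data are entirely contaminated exactly when the remote future always rules out some category. In particular, $\rho>0$ whenever the tail is trivial and every category has positive probability. No rate of mixing is needed.

### F. Markov Data

Consider a stationary, irreducible and aperiodic Markov chain on $\mathcal X$, with transition matrix $M$ and stationary distribution $P$. Its *separation time* is
$$\tau=\sum_{t\ge0}s(t),\qquad s(t)=\max_x\kappa\big(M^t(x,\cdot)\,\|\,P\big).$$
The case of most interest is $P=Q$, where the histogram shows no contamination.

**Theorem 4** (Markov Bounds). If $P=Q$, then
$$\tau^{-1}\le\rho\le34\,\tau^{-1/2}.$$
If the chain is also reversible, then $\rho\le88\,\tau^{-2/3}$.

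The exponents are sharp. The chains of Proposition 1(b) have $\rho=1/\tau$. There are pairs $(M,Q)$ with $P=Q$, arbitrarily large $\tau$ and $\rho\ge\tau^{-1/2}/200$. There are also reversible pairs with $P=Q$, arbitrarily large $\tau$ and $\rho\ge\tau^{-2/3}/200$.

*Proof.* See Appendix D. ∎

Suppose successive clean positions were required to be stopping times. Each gap would then be a strong stationary time from every starting state, and so would have mean at least $\tau$ [2]. The extremal examples shorten the gaps to order $\tau^{1/2}$ or $\tau^{2/3}$ by looking ahead. They use growing alphabets and strongly non-uniform $Q$.

### G. Discussion

The proofs also give rates of convergence.

**Proposition 2.** The shortfall $(\bar\kappa-\widehat\alpha)^+$ is $O_{\mathbb P}(\sqrt{\log p/p})$ for i.i.d. data. It is $O_{\mathbb P}(1/\log p)$ for any stationary, irreducible and aperiodic Markov chain.

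*Proof.* For i.i.d. data, use inequality (6) of Appendix A with $k=1$.

For a chain, Lemma 2 of Appendix D gives $\bar\kappa-\kappa_k\le\tau/k$. Let $\mu_k$ be the law of $X_{[k]}$. The indicators that two windows equal $x$ have covariance at most $\mu_k(x)$ at any lag, and at most $\mu_k(x)s(u)$ at lag $k-1+u$ for $u\ge1$. Summing covariances and applying Cauchy–Schwarz gives
$$\mathbb E\|\widehat\mu_k-\mu_k\|_1\le\sqrt{2n^k(k+\tau)/(km)}.$$
Now use (6) with $k=\lfloor c\log p\rfloor$, where $c>0$ is small enough that $k\le K$ and $q^{-k}(n+1)^{k/2}\le p^{1/4}$. ∎

We do not know whether the second rate is optimal.

The model in [1] may also be a family $\mathcal Q$, such as a set of mixtures. Validity is then required for every $Q\in\mathcal Q$.

**Proposition 3.** Let $\mathcal Q$ be a compact set of distributions with full support. Theorem 1 holds for $\inf_{Q\in\mathcal Q}\widehat\alpha(Q)$, with $\bar\kappa$ replaced by $\min_{Q\in\mathcal Q}\bar\kappa(Q)$.

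*Proof.* Validity is immediate. Independent rejection sampling at each clean position turns an explanation for $Q$ into one for $Q'$, and keeps each position with probability $1-\kappa(Q\|Q')$. Hence $\kappa_k(Q')\le\kappa_k(Q)+\kappa(Q\|Q')$.

The functions $\kappa_k$ are therefore equicontinuous on $\mathcal Q$, and they converge uniformly to a continuous limit $\bar\kappa$. The error in (6) is uniform over $\mathcal Q$, which gives the lower limit. The upper limit and part (c) follow from Theorem 1 at a minimizing $Q$. ∎

Finally, our upper bounds on $\rho$ and the validity of $\widehat\alpha$ rely on $\mathcal C$ being fixed, or independent of the clean values. An adversary who inspects the clean values and then decides where to insert records is outside this model.

## III. Related Work

The closest work is [1], from which we take the model and the idea of a convex relaxation calibrated by the method of types. For independent data, the smallest contaminating proportion is also known as the mixture index of fit [3], and it is the target of mixture proportion estimation [4], [5]. Inouzhe [6] recently gave finite-sample bounds for the two-sample version. All of these quantities depend only on marginal distributions. Lacour and Vandekerkhove [7] treat dependent data, but assume that a latent Markov chain switches between the clean and contaminating sources. We are not aware of an earlier determination of the certifiable level for ordered data with arbitrary contaminating values. In randomness extraction, the model with $Q$ a fair coin is called a non-oblivious bit-fixing source [8].

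A family of strings *shatters* a set of positions if every pattern occurs on that set. Sauer [9] and Shelah [10] showed that large binary families shatter large sets, and Karpovsky and Milman [11] extended this to larger alphabets. Pajor [12] showed that a binary family $\mathcal F$ shatters at least $|\mathcal F|$ sets. Theorem 2(a) implies Pajor's lemma: if $X$ is uniform on $\mathcal F$, then every value of $S$ is shattered and $H(S)\ge\log|\mathcal F|$. What the theorem adds is that the patterns occur with exactly prescribed product probabilities, in a decomposition of the original law. Our construction was suggested by the shifting proofs of Alon [13] and Frankl [14], and the example in Theorem 2(c) adapts the usual extremal family.

In ergodic theory, Glasner and Weiss [15], Huang and Ye [16], and Kerr and Li [17] relate positive entropy to shattering along sets of positive density. Kerr and Li also characterize the Pinsker algebra in this way. Theorem 3 is the counterpart of these results with exact probabilistic independence in place of shattering.

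The lower bound in Theorem 4 rests on the optimal strong stationary times of Aldous and Diaconis [2]. Times of this kind whose law does not depend on the initial state are also used in [18]. The optional stopping argument in our upper bound is that of Hirscher and Martinsson [19, Proposition 4.2], who applied it to non-Markovian couplings. To our knowledge, the exponents $1/2$ and $2/3$ and the matching constructions are new.

## Appendix A

We prove Theorem 1 in three steps. The first gives validity, the second rounds a solution of (3) to an exact explanation, and the third takes limits.

**Step 1: Validity.** Fix $\mathcal C$ and $k$. For each of the $km$ windows, record its set $A\subseteq[k]$ of clean positions and its content $x$. Let $\pi^0$ be the empirical distribution of these pairs. Group the windows by their starting point modulo $k$. Then $\pi^0$ is the average of $k$ empirical distributions $\pi^1,\dots,\pi^k$, each built from $m$ disjoint windows.

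A sample of $N$ i.i.d. draws from $F$ has a given empirical distribution $\widehat F$ with probability at most $e^{-ND(\widehat F\|F)}$ [20, Theorem 11.1.4]. Within one group the sets $A$ are fixed and the clean words are independent. Apply the bound separately to the windows with each set $A$, and multiply. Each possible value of $\bar\pi^i$ then has probability at most $e^{-m\Delta(\pi^i)}$.

There are $(n+1)^k$ pairs $(A,y)$, so $\bar\pi^i$ has at most $(m+1)^{(n+1)^k}$ possible values. Hence
$$\mathbb P\big(\Delta(\pi^i)>\gamma_k\big)\le\epsilon/p^3 .$$
There are at most $p^2$ pairs $(k,i)$. By a union bound and convexity of $\Delta$, with probability at least $1-\epsilon/p$ the distribution $\pi^0$ is feasible in (3) for every $k\le K$.

Each element of $\mathcal C$ lies in at most $k$ windows, so the objective at $\pi^0$ is at most $|\mathcal C|/(km)$. On this event $\widehat\alpha\le|\mathcal C|/p$, which proves (a).

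**Step 2: Rounding.** Let the data be stationary, let $\mu_k$ be the law of $X_{[k]}$, and put $e_k=\|\widehat\mu_k-\mu_k\|_1$. We show that for every dataset and every $k\le K$,
$$\widehat\alpha\ \ge\ \kappa_k-q^{-k}\big(e_k+\sqrt{2\gamma_k}\big)-2k/p . \tag{6}$$

Let $\pi$ solve (3). Define $\nu(A,x)=\mu_k(x)\,\pi(A\mid x)$, choosing the conditional distribution arbitrarily where $\widehat\mu_k(x)=0$. Then $\|\nu-\pi\|_1=e_k$. Put
$$d(A)=\sum_y\big|\bar\nu(A,y)-\pi(A)Q^A(y)\big|,\qquad w(A)=\min_y\frac{\bar\nu(A,y)}{Q^A(y)} .$$
We have $w(A)\ge\pi(A)-q^{-k}d(A)$. The triangle inequality and Pinsker's inequality give $\sum_Ad(A)\le e_k+\sqrt{2\gamma_k}$.

Draw $(A,x)$ from $\nu$. Set $S=A$ with probability $w(A)Q^A(x_A)/\bar\nu(A,x_A)$, and set $S=\emptyset$ otherwise. Then $x$ has law $\mu_k$. For nonempty $A$, the event $\{S=A,\ x_A=y\}$ has probability $w(A)Q^A(y)$. Thus $S$ is an explanation, and
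$$1-\kappa_k\ \ge\ \sum_Aw(A)\frac{|A|}k\ \ge\ 1-a_k-q^{-k}\big(e_k+\sqrt{2\gamma_k}\big).$$
Since $km\ge p-2k$ and $a_k\le1$, inequality (6) follows.

**Step 3: Limits.** For fixed $k$ we have $\gamma_k\to0$, and $e_k\to0$ almost surely by the ergodic theorem. So (6) gives $\liminf\widehat\alpha\ge\bar\kappa$ almost surely.

Let $S_p$ be an optimal explanation of $X_{[p]}$, and put $V_p=1-|S_p|/p$. By (a) and (2), $\mathbb P(\widehat\alpha>V_p)\le\epsilon/p$. It follows that $\mathbb E(\bar\kappa-V_p)^+\to0$. Since $\mathbb EV_p=\kappa_p\le\bar\kappa$, we also have
$$\mathbb E(V_p-\bar\kappa)^+\le\mathbb E(\bar\kappa-V_p)^+ .$$
Hence $V_p\to\bar\kappa$ in probability, and (b) follows. For (c), inequality (2) gives
$$\mathbb P(\tilde\alpha_p>\bar\kappa+\eta)\le\epsilon+\mathbb P(V_p>\bar\kappa+\eta),$$
and the last term tends to zero. ∎

## Appendix B

Theorems 2 and 3 use the same construction. It performs rejection sampling at each position in turn, conditioning on the later entries and the earlier decisions, but not on the earlier entries.

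**Lemma 1.** Every random sequence $X\in\mathcal X^p$ has an explanation $S$ that satisfies $\mathbb E|S|\le p/n$, inequality (5), and
$$\sum_{t=1}^p\mathbb E\min_a\mathbb P(X_t=a\mid X_{>t})\le2H(S)+2\,\mathbb E|S| . \tag{7}$$

*Proof.* We define bits $B_1,\dots,B_p$ in order and set $S=\{t:B_t=1\}$. At step $t$, let
$$F_t=(B_{<t},X_{>t}),\qquad v_t(a)=\mathbb P(X_t=a\mid F_t),\qquad\lambda_t=\min_av_t(a).$$
Using fresh randomness, set $B_t=1$ with probability $\lambda_tQ(X_t)/v_t(X_t)$, which is at most one. Then
$$\mathbb P(B_t=1,\ X_t=a\mid F_t)=\lambda_tQ(a). \tag{8}$$
In particular $\mathbb P(B_t=1\mid F_t)=\lambda_t\le1/n$, so $\mathbb E|S|=\sum_t\mathbb E\lambda_t\le p/n$.

*The set $S$ is an explanation.* We show by induction that, given $(B_{\le t},X_{>t})$, the entries indexed by $S\cap[t]$ are i.i.d. from $Q$. There is nothing to prove for $t=0$.

Assume the claim for $t-1$. It says that the entries indexed by $S\cap[t-1]$ are i.i.d. from $Q$ given $(F_t,X_t)$. The bit $B_t$ is generated from $(F_t,X_t)$ and fresh randomness, so the same holds given $(F_t,X_t,B_t)$. Thus, given $(F_t,B_t)$, these entries are i.i.d. from $Q$ and independent of $X_t$. If $B_t=1$, then $X_t$ has conditional law $Q$ by (8). This proves the claim for $t$, and the case $t=p$ is (1).

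*Proof of (5).* Let $H_t=H(B_{\le t},X_{>t})$, so that $H_0=H(X)$ and $H_p=H(S)$. By the chain rule,
$$H_{t-1}-H_t=H(X_t\mid F_t)-H(B_t\mid F_t)=\mathbb E\big[H(v_t)-H_b(\lambda_t)\big].$$
A distribution on $n$ points with an atom of mass $\lambda$ has entropy at most $H_b(\lambda)+(1-\lambda)\log(n-1)$. Hence $H_{t-1}-H_t\le(1-\mathbb E\lambda_t)\log(n-1)$. Summing over $t$ gives (5).

*Proof of (7).* Let $u_t$ be the law of $X_t$ given $X_{>t}$, and let $a$ minimize $v_t$. Since $D(v\|u)\ge\sum_b(\sqrt{u(b)}-\sqrt{v(b)})^2$, we have
$$D(v_t\|u_t)\ge\big(\sqrt{u_t(a)}-\sqrt{\lambda_t}\big)^2\ge\tfrac12u_t(a)-\lambda_t .$$
So $\min_bu_t(b)\le2D(v_t\|u_t)+2\lambda_t$. Finally,
$$\sum_t\mathbb E\,D(v_t\|u_t)=\sum_tI(X_t;B_{<t}\mid X_{>t})\le\sum_tI(X_t;S\mid X_{>t})=I(X;S)\le H(S),$$
which gives (7). ∎

*Proof of Theorem 2.* Part (a) is contained in Lemma 1.

For (b), apply the lemma to $X_{[p]}$ and put $r_p=\mathbb E|S|/p\le1/n$. Subadditivity and concavity of entropy give $H(S)\le pH_b(r_p)$. By (5),
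$$h\le H(X_{[p]})/p\le\phi(r_p).$$
Thus $R_p/p\ge r_p\ge r(h)$ for every $p$.

For (c), fix $r\in(r(h_0),1/n)$ and a category $a$. Let $W$ be the set of words of length $L$ with at most $rL$ occurrences of $a$. Concatenate independent uniform words from $W$, and shift the result by a uniform offset in $[L]$. The resulting process is stationary. It is ergodic because a shift-invariant event has probability zero or one under the i.i.d. word process, and the same probability under each shift of that process. Its entropy rate is
$$\frac{\log|W|}L\ \ge\ \frac1L\log\left[\binom L{\lfloor rL\rfloor}(n-1)^{L-\lfloor rL\rfloor}\right].$$
The right side tends to $\phi(r)>h_0$, so the entropy rate exceeds $h_0$ for large $L$.

A window of length $k$ contains at most $r(k+2L)$ occurrences of $a$. If an explanation equals $A$ with positive probability, then by (1) the entries of $X_A$ all equal $a$ with positive probability. Hence $|A|\le r(k+2L)$, and so $\rho\le r$. Letting $r$ decrease to $r(h_0)$ completes the proof. ∎

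## Appendix C

We prove the two directions of Theorem 3 separately.

**Step 1: Necessity.** Suppose $\rho=0$, and fix $d\ge1$. Apply Lemma 1 to $(X_d,X_{2d},\dots,X_{pd})$. The positions it selects also form an explanation of $X_{[pd]}$. Therefore $\mathbb E|S|\le R_{pd}=o(p)$, and $H(S)\le pH_b(\mathbb E|S|/p)=o(p)$.

The minimum of a probability vector is a concave function, so further conditioning can only decrease its expectation. By stationarity, each term on the left of (7) is thus at least
$$\omega_d=\mathbb E\min_a\mathbb P(X_0=a\mid X_d,X_{d+1},\dots).$$
Hence $p\,\omega_d=o(p)$, which forces $\omega_d=0$. Letting $d\to\infty$, reverse martingale convergence gives $\mathbb E\min_a\mathbb P(X_0=a\mid\mathcal T)=0$.

**Step 2: Sufficiency.** Suppose the minimum vanishes almost surely. Order the categories, and let $Z_t$ be the first $a$ with $\mathbb P(X_t=a\mid\mathcal T)=0$. Since $\mathcal T$ is shift invariant, the pair process $(X_t,Z_t)$ is stationary. Each $Z_t$ is $\mathcal T$-measurable, and $X_t\ne Z_t$ almost surely.

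We first show that $H(Z_{[k]})=o(k)$. The vector $Z_{[k]}$ is a function of $X_{>k}$, so
$$I(Z_{[k]};X_{[k]})\le H(X_{[k]})-H(X_{[k]}\mid X_{>k})=H(X_{[k]})-kh=o(k).$$
Also $H(Z_0\mid X_0,\dots,X_j)\to0$ as $j\to\infty$, because $Z_0$ is a function of $X_{\ge0}$. Therefore
$$H(Z_{[k]}\mid X_{[k]})\le\sum_{j=0}^{k-1}H(Z_0\mid X_0,\dots,X_j)=o(k).$$
Adding the two bounds gives the claim.

Now let $S$ be an optimal explanation of $X_{[k]}$, drawn from its conditional law given $X_{[k]}$. Given $S$, the vector $X_S$ has law $Q^S$. Given $S$ and $Z_{[k]}$, it avoids a specified category at each position, so it lies in a set of $Q^S$-probability at most $(1-q)^{|S|}$. It follows that
$$R_k\log\frac1{1-q}\le I(X_S;Z_{[k]}\mid S)\le H(Z_{[k]})=o(k).$$
Thus $\rho=0$. ∎

## Appendix D

The proof of Theorem 4 has three steps: the lower bound, the upper bounds, and the extremal examples.

**Step 1: Joining explanations of separate windows.**

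**Lemma 2.** For any stationary, irreducible and aperiodic chain, and any $k\ge1$,
$$\rho\ge\frac{R_k}{k-1+\tau}.$$

*Proof.* The sequence $s(t)$ decreases from $s(0)=1$ to zero. So $g_t=s(t-1)-s(t)$, $t\ge1$, is a distribution with mean $\tau$. Following [2], we construct from each starting state $x$ a randomized stopping time $G$ with
$$\mathbb P_x(G=t,\ X_t=y)=g_tP(y).$$
Suppose this holds at all times before $t$. Then
$$\mathbb P_x(G\ge t,\ X_t=y)=M^t(x,y)-(1-s(t-1))P(y)\ \ge\ g_tP(y).$$
We can therefore stop at time $t$ in state $y$ with the conditional probability that gives the required mass.

Read a window of $k$ entries. Run this stopping rule from its last entry, and begin the next window at the stopping time. Continue in the same way. By the strong Markov property, the windows are i.i.d. copies of $X_{[k]}$, the waiting times are i.i.d. with law $g$, and the two sequences are independent.

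Give each window an optimal explanation, independently. Conditional on all the waiting times and selected sets, the selected entries are i.i.d. from $Q$. The union of the selected sets over the windows inside $[p]$ therefore explains $X_{[p]}$. By the renewal theorem, its expected size is $(1+o(1))\,pR_k/(k-1+\tau)$. ∎

If $P=Q$, then $R_1=1$ and the lemma gives $\rho\ge1/\tau$. In Proposition 1(b) we have $s(t)=(1-\theta)^t$, so equality holds there.

**Step 2: A dense explanation forces fast mixing.** Let $P=Q$ and $T=\lfloor4/\rho\rfloor$. Take an optimal explanation $S$ of $X_{[k]}$. Call a position $t$ *good* if $t\in S$ and $S$ meets both $[t-T,t-1]$ and $[t+1,t+T]$.

The points of $S$ with no successor within distance $T$ are more than $T$ apart. The same holds for those with no predecessor within distance $T$. The expected number of good positions is therefore at least
$$\rho k-\frac{2k}{T+1}-2,$$
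which exceeds $\rho k/2$ for large $k$. So some position is good with probability at least $\rho/2$. Extend the chain to all of $\mathbb Z$, and relabel this position as $0$.

Let $f:\mathcal X\to[0,1]$ have mean at most $1/2$ under $Q$. For $j\in[T]$, put
$$U_j=\{y:M^{T-j}f(y)\le3/4\}.$$
Markov's inequality gives $Q(U_j)\ge1/3$. Define the events
$$E^+=\{X_j\in U_j\text{ for some }j\in[T]\},\qquad E^-=\{X_{-j}\in U_j\text{ for some }j\in[T]\}.$$
Condition on a value of $S$ for which $0$ is good. Then $X_0$ and the nearest clean entries on its two sides are independent with law $Q$. Hence, for every $x$,
$$\mathbb P(E^+\mid X_0=x)\ge\rho/6,\qquad\mathbb P(E^+\cap E^-\mid X_0=x)\ge\rho/18 .$$
Given $X_0$, the two events are independent by the Markov property. For a reversible chain they also have the same conditional probability, which is then at least $\sqrt{\rho/18}$.

The process $M^{T-j}f(X_j)$, $0\le j\le T$, is a martingale with values in $[0,1]$. Stop it at the first $j\ge1$ with $X_j\in U_j$, or at time $T$ if there is none. This gives
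$$0\le M^Tf(x)\le1-\tfrac14\,\mathbb P(E^+\mid X_0=x)\le1-\delta,$$
where $\delta=\rho/24$ in general and $\delta=\sqrt\rho/17$ in the reversible case.

Every set or its complement has $Q$-probability at most $1/2$. Taking $f$ to be an indicator shows that any two rows of $M^T$ are within total variation distance $1-\delta$. The largest distance between rows is submultiplicative. So for
$$t=T\lceil2/\delta\rceil\le\frac{12}{\rho\delta},$$
every row of $M^t$ is within $e^{-2}$ of $Q$.

The time-reversed chain $M^*$ has the same clean density, so the same conclusion holds for it. Fix $x,y$, and write $a=M^t(x,\cdot)$ and $b=(M^*)^t(y,\cdot)$. By Cauchy–Schwarz,
$$\frac{M^{2t}(x,y)}{Q(y)}=\sum_z\frac{a(z)b(z)}{Q(z)}\ge\Big(\sum_z\min\{a(z),b(z)\}\Big)^2\ge(1-2e^{-2})^2>\frac12 .$$
Thus $s(2t)\le1/2$. Separation satisfies $s(u+v)\le s(u)s(v)$ [2], so $\tau\le4t\le48/(\rho\delta)$.

In general this gives $\tau\le1152\,\rho^{-2}$, and for reversible chains it gives $\tau\le816\,\rho^{-3/2}$. The stated upper bounds follow.

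**Step 3: Extremal chains.** Let $T\ge4$ now be any perfect square. Put $L=T^2$ in Case 1 and $L=T^{3/2}$ in Case 2. In both cases $L\ge8$ and $T$ divides $L$.

Let $\mathcal X=\{0,\dots,L\}$, and let $Q(j)$ be proportional to $\beta^j$, where $\beta>0$ will be small. Let $\Pi$ be the matrix with every row equal to $Q$. Put
$$M=(1-1/L)\,N+(1/L)\,\Pi,$$
where $N$ is defined as follows.

- *Case 1.* From $j\ge1$, move to $j-1$. From $0$, move to $j<L$ with probability $\beta^j-\beta^{j+1}$, and to $L$ with probability $\beta^L$.
- *Case 2.* Move down by one with probability $1/(1+\beta)$ and up by one with probability $\beta/(1+\beta)$. Stay in place if the move would leave $\mathcal X$.

In both cases $Q$ is stationary for $N$ and $M$. In Case 2, $M$ is reversible.

We have $M^t=(1-1/L)^tN^t+(1-(1-1/L)^t)\Pi$, so $s(t)\le(1-1/L)^t$. Equality holds for $t<L$, because then $N^t(L,0)=0$. Therefore
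$$L/2\le\tau\le L. \tag{9}$$

Next we define a law $\nu$ on sequences of length $k=3L$. Divide $[k]$ into $L/T$ blocks of length $3T$. In each block, make the following independent choices:

- a position $i$, uniform among the middle $T$ positions;
- a height $j$, drawn from $Q$;
- a right width $v$, uniform on $\{0,\dots,T-1\}$;
- a left width $u$, equal to $0$ in Case 1 and uniform on $\{0,\dots,T-1\}$ in Case 2.

Set $x_{i+l}=\max(j-|l|,0)$ for $-u\le l\le v$, and set the rest of the block to zero. Every block begins and ends with zero. The chosen positions $i$ form an explanation of size $L/T$ for a sequence with law $\nu$.

In a nonzero block, the unique peak determines $i$ and $j$. Call the right side of the peak *cut* if its last positive entry is at least $2$. In Case 2, call the left side *cut* if its first positive entry is at least $2$. A cut side determines the corresponding width.

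Suppose that $x$ is in the support of $\nu$ and has $b$ nonzero blocks, $c$ cut sides, and peak heights summing to $J$. Since $Q(j)\le\beta^j$,
$$\nu(x)\le\beta^JT^{-b-c}\le\beta^JL^{-c}. \tag{10}$$
The second inequality holds because $c\le b$ and $L=T^2$ in Case 1, while $c\le2b$ and $L=T^{3/2}$ in Case 2.

We now bound the probability $\mu_k(x)$ of the same sequence under the chain, as $\beta\to0$ with $T$ fixed. Use the term $\Pi/L$ for the jump at each cut side, and the term $(1-1/L)N$ for every other transition. Apart from the factor $1/L$ or $1-1/L$, each rise by $l$ contributes $(1-o(1))\beta^l$. Every other transition, and the initial state $0$, contributes $1-o(1)$. The rises sum to $J$, so
$$\mu_k(x)\ge(1-o(1))\,(1-1/L)^{3L}\,\beta^JL^{-c}. \tag{11}$$

We have $(1-1/L)^{3L}\ge(7/8)^{24}>1/30$. The support of $\nu$ is finite and does not depend on $\beta$. So (10) and (11) give $\mu_k\ge\nu/30$ for all sufficiently small $\beta$.

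Write $\mu_k$ as a mixture that gives weight $1/30$ to $\nu$. Use the explanation above on that component, and the empty set on the remainder. Then $R_k\ge L/(30T)$. By Lemma 2 and (9),
$$\rho\ge\frac{L/(30T)}{4L}=\frac1{120\,T}.$$
By (9) again, $T\le(2\tau)^{1/2}$ in Case 1 and $T\le(2\tau)^{2/3}$ in Case 2. This gives $\rho\ge\tau^{-1/2}/200$ and $\rho\ge\tau^{-2/3}/200$, respectively. Since $\tau\to\infty$ as $T\to\infty$, the proof is complete. ∎
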